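# SHARP LOWER BOUNDS FOR THE TAIL PROBABILITY OF ONE-SIDED KOLMOGOROV–SMIRNOV STATISTICS

Claude

*Autonomous unpublished manuscript*

Let $I$ be the large deviation exponent in the uniform bound of Hu (1985). For independent samples of every size $n$ from a continuous distribution, and every $0<\zeta<1$, we prove that

$$P\{\sup_x(F(x)-\hat F_n(x))>\zeta\}\ \ge\ \max\{e^{-nI(\zeta+1/(6n))},\ c_*e^{-nI(\zeta)}\},\qquad c_*=0.7249\ldots$$

Both $1/6$ and $c_*$ are best possible.

*Key words and phrases.* Kolmogorov–Smirnov statistics, conjugate parameters, steepest descent.

## 1. Introduction

Let $\hat F_n$ be the empirical distribution function of $n$ independent observations from a continuous distribution function $F$. For $0<\zeta<1$ write

$$D_n^-=\sqrt n\,\sup_x(F(x)-\hat F_n(x)),\qquad P_n(\zeta)=P\{D_n^->\sqrt n\zeta\}.$$

With $\psi(\theta)=-\theta-\log(1-\theta)$, put

$$I(\zeta)=\sup\{(\theta_1-\theta_2)\zeta-\psi(\theta_1):\ \theta_2<0<\theta_1<1,\ \psi(\theta_1)=\psi(\theta_2)\}.$$

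This is infinite for $\zeta\ge1$. Hu (1985) obtained $P_n(\zeta)\le2\sqrt2e^{-2n\zeta^2}$ by way of the stronger bound $2\sqrt2e^{-nI(\zeta)}$. His remark (vi) proposes the stronger bound for use, and his remark (iv) discusses how much it might lose. We determine the largest possible loss, both in the deviation and in the probability.

**THEOREM 1.** *For all $n\ge1$ and $0<\zeta<1$,*
$$P_n(\zeta)\ge\exp\{-nI(\zeta+1/(6n))\}.$$
*The statement is false if $1/6$ is replaced by a smaller number.*

**THEOREM 2.** *Let $c_*=\frac14e^{2I(1/2)}=0.7249\ldots$. For all $n\ge1$ and $0<\zeta<1$,*
$$P_n(\zeta)\ge c_*e^{-nI(\zeta)},$$
*with equality if and only if $n=2$ and $\zeta=1/2$.*

On the upper side, Massart (1990) proved $P_n(\zeta)\le e^{-2n\zeta^2}$ whenever the right side is at most $1/2$. Reeve (2024, Theorem 1) removed the restriction and obtained a Kullback–Leibler exponent, which coincides with $I$:

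$$P_n(\zeta)\le e^{-nI(\zeta)}.\tag{1}$$

Thus (1) is always within a factor $1.38$ of the truth, and its critical values are always within $1/(6n)$ of the exact ones.

The closest results in the other direction are asymptotic. Siegmund (1982) found the limit of $e^{nI(\zeta)}P_n(\zeta)$ for fixed $\zeta$. Smirnov (1944) showed that for fixed $x>0$

$$P\{D_n^->x\}=\exp\{-2x^2-2x/(3\sqrt n)\}+o(n^{-1/2}).\tag{2}$$

The shift $1/(6n)$ is familiar from the related approximation $\exp\{-2n(\zeta+1/(6n))^2\}$ of Maag and Dicaire (1971), which is not a lower bound in general. Whittle (1961), which we know only through its abstract, gives bounds of the correct asymptotic form for crossing a straight line. We know of no earlier lower bound, valid for all $n$ and $\zeta$, with an optimal shift or an optimal constant.

## 2. Proof of the main results

We parametrize the conjugate pairs as Fedotov, Harremoës and Topsøe (2003) do for the refined Pinsker inequality. For $w>0$ let

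$$z_1=\frac{we^{-w}}{\sinh w},\qquad z_2=\frac{we^{w}}{\sinh w},\qquad L=\coth w-\frac1w,$$
$$u=1-z_1=w(1-L),\qquad v=z_2-1=w(1+L).$$

The function $\Psi(w)=z_i-1-\log z_i$ is the same for $i=1,2$, so the conjugate pairs are $(\theta_1,\theta_2)=(u,-v)$. The function $L$ is increasing and strictly concave, and

$$L'=1-L^2-2L/w,\quad(\log z_1)'=-1-L,\quad(\log z_2)'=1-L,\quad\Psi'=w(1-L^2).$$

From now on $w$ and $\zeta$ are linked by the increasing relation $\zeta=\Psi'(w)/2=(1/u+1/v)^{-1}$. Then $I=2w\zeta-\Psi=\log z_1+u+uv$, and

$$I'=2w,\qquad I''\ge4,\qquad2\zeta^2\le I\le w\zeta,\qquad2\zeta<3L.\tag{3}$$

These follow from $0<\Psi''\le1$, the decrease of $\Psi'(w)/w$, and $wL'<L$. At $\zeta=1/2$ we have $w\approx1.1403$ and $I\approx0.53230$, so $\log c_*\approx-0.32170$.

We also write

$$a=n\zeta,\quad\rho=\frac vu,\quad t=\frac v{u+v},\quad\sigma=t-\zeta=tz_1,$$
$$c=\sigma(\rho^2-1)=z_1\rho(\rho-1),\quad K=(1+c)^{-1/2},\quad R_n=e^{nI(\zeta)}P_n(\zeta).$$

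By (3), the inequality of Theorem 1 will follow from

$$R_n\ge\exp\{-w/3-1/(18n)\}.\tag{4}$$

For $0<y<\pi$ put $A(y)=1-y\cot y$, $B(y)=\log(y/\sin y)$ and $V=A+B=-\Psi(iy)$. The sine product gives

$$B=\sum_{k\ge1}\beta_ky^{2k},\qquad A=\sum_{k\ge1}2k\beta_ky^{2k},\qquad\beta_k>0.$$

Hence $B\le V/3$, and $V/y^2$ increases from $1/2$. Hankel's integral for $1/\Gamma$, taken along the curve $y\cot y+iy$, gives

$$\frac1\pi\int_0^\pi e^{-\nu V}dy=p_\nu:=\frac{\nu^\nu e^{-\nu}}{\Gamma(\nu+1)}=\frac{e^{-\mu(\nu)}}{\sqrt{2\pi\nu}},\qquad\nu>0.\tag{5}$$

By Binet's formula, $0<\mu<1/(12\nu)$ and $0<-\mu'<1/(12\nu^2)$.

Our starting point is the formula of Birnbaum and Tingey (1951),

$$P_n(\zeta)=n^{-n}\sum_{0\le j<n-a}\binom nja(a+j)^{j-1}(n-a-j)^{n-j}.\tag{6}$$

By Abel's identity, the same expression summed over $0\le j\le n$ equals $1$. We first separate a smooth part of (6). Contour integrals for this sum go back at least to Lauwerier (1963). Let $H(\xi)=\Psi(\xi)-2\zeta\xi$, which is analytic for $|\operatorname{Im}\xi|<\pi$.

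**LEMMA 1.** *We have $P_n(\zeta)=M-E$, where*

$$M=\frac1{\pi p_n}\operatorname{Im}\int_0^{i\pi}e^{nH(\xi)}(1-L(\xi))\,d\xi,$$

$$|E|\le0.266\,S(a)\,e^{1/(12n)-2.05a}\min\left\{\frac{\zeta}{(1-\zeta/3)^{3/2}},\ \frac{\sqrt{2/(\pi n)}}{1-\zeta/3}\right\},$$

*and $S(a)=1+(5/9)^{a+1}+\frac5{4a}(5/11)^a$.*

**PROOF.** Let $T(x)$ be the principal solution of $Te^{-T}=x$. We use the following facts from Corless et al. (1996). The function $T$ is analytic off $[1/e,\infty)$ and is $O(\log|x|)$ at infinity. Its upper boundary value at $x=e^{V(y)-1}$ is $T_0=y\cot y+iy$. Near zero, $e^{aT}=\sum_j a(a+j)^{j-1}x^j/j!$.

Put $W=\sum_{0\le k<a}(k-a)^kx^k/k!$. By Abel's identity, $1-P_n$ is $n!/n^n$ times the coefficient of $x^n$ in $e^{aT}W$. Since $|e^{aT}|=|T/x|^a$, this product grows at most like a power of $\log|x|$. Collapsing Cauchy's integral onto the cut gives

$$1-P_n=\frac1{\pi p_n}\int_0^\pi|e^{aT_0}|\sin(ay)\,W\,e^{-nV}V'\,dy,\qquad x=e^{V(y)-1}.\tag{7}$$

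For $x>1/e$ the roots of $ze^{-z}=x$ are $T_m=y_m\cot y_m+iy_m$, $m\ge0$, and their conjugates. There is one $y_m$ in each interval $(2m\pi,(2m+1)\pi)$, and $y_0=y$. As a function of $a$, $W$ has Laplace transform $(s+xe^{-s})^{-1}$. On the lines $\operatorname{Im}s=\pm m\pi$ the transform has modulus at most $1/(m\pi)$. Inversion by residues therefore gives

$$W=2\operatorname{Re}\sum_{m\ge0}\frac{e^{-aT_m}}{1-T_m}.$$

Let $\Lambda=1/y-\cot y$. Then $L(iy)=i\Lambda$ and $V'/(1-T_0)=\Lambda+i$. The term $m=0$ gives the integrand $e^{-nV}(1-\cos2ay+\Lambda\sin2ay)$ in (7), so it contributes $1-M$. Let $E$ be the contribution of the other terms.

For $m\ge1$ write $y_m=d_m-\gamma$, where $d_m=(4m+1)\pi/2$. Since $y_m>2\pi$,

$$|T_m|=y_m/\cos\gamma\ge d_m-|\gamma|+\pi\gamma^2\ge d_m-1/(4\pi)\ge e^{2.05}(4m+1)/5,$$
$$|1-T_m|\ge|T_m|-\sin\gamma\ge d_m-1/\pi\ge7.53(4m+1)/5.$$

Also $|e^{T_0-T_m}|=|T_0/T_m|$ and $|T_0|=e^B\le e^{V/3}$. By convexity, $\sum_{m\ge1}(5/(4m+1))^{a+1}\le S(a)$. Thus

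$$|E|\le\frac{0.266\,S(a)e^{-2.05a}}{\pi p_n}\int_0^\infty\min\{a\sqrt{2V},1\}\,e^{-(n-a/3)V}dV,$$

and (5) finishes the proof. ∎

The next lemma is the main step. It compares the steepest descent path for $M$ with the Hankel path in (5).

**LEMMA 2.** *If $\zeta\le0.8$ and $0<\kappa\le K$, then*
$$e^{nI}M\ge\kappa\exp\{-(\kappa^2\rho^2-1)_+/(12n)\}.$$

**PROOF.** Let $\Omega=\{\xi=x+iy:x>0,\ 0<y<\pi\}$, and put

$$\phi_1=-\operatorname{Im}\log z_1(\xi),\qquad\phi_2=\operatorname{Im}\log z_2(\xi).$$

Then $\phi_1+\phi_2=2y$. On $\Omega$ the function $1/z_2=\int_0^1e^{-2\xi r}dr$ has negative imaginary part, so $0<\phi_2<\pi$. The product for $\sinh$ gives $\phi_1>y$. Hence $0<\phi_1<2\pi$.

*The path.* The function $\operatorname{Im}H/y$ extends continuously to $\bar\Omega\setminus\{i\pi\}$. It equals $-2\zeta$ on the left side and $H'(x)$ on the bottom, and it tends uniformly to $2-2\zeta$ as $x\to\infty$. On the top it equals

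$$1+\coth x-\pi^{-1}\arctan(\pi/x)-2\zeta,$$

which is positive, as one sees by treating $x\le1.5$ and $x\ge1.5$ separately. Its only boundary zero is therefore the saddle point $w$, where $H=-I$.

Follow the curve $H=-I-s$, $s\ge0$, from $w$ into $\Omega$, taking any descending branch at a critical point. It can leave $\Omega$ only at $i\pi$, where $z_2$ has a simple pole. Along this curve, and also along the imaginary axis, $\operatorname{Im}z_2$ stays bounded and $\operatorname{Re}z_2\to-\infty$. In particular $s\to\infty$.

Near $i\pi$ the two paths can be joined by vertical segments in the $z_2$-plane, over which the integral of $e^{nH}dz_2/z_2$ tends to zero. The integral over $[0,w]$ is real. Since $(1-L)d\xi=d\log z_2$, Cauchy's theorem and an integration by parts give

$$\pi p_ne^{nI}M=\int_0^\infty ne^{-ns}\phi_2(s)\,ds.\tag{8}$$

*The comparison.* We claim that at each point of the curve with $\rho\phi_2<\pi$,

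$$s\le\sigma V(\rho\phi_2)+(1-\sigma)V(\phi_2).\tag{9}$$

Put $\tau=\phi_1/(\phi_1+\phi_2)$, $m_1=1-\zeta/\tau$ and $m_2=1+\zeta/(1-\tau)$. The equation $\operatorname{Im}H=0$ reads

$$|z_i(\xi)|\sin\phi_i=m_i\phi_i,\qquad i=1,2.$$

If $\phi_1\ge\pi$, then $\tau\le\zeta<t$, so $\rho\phi_2>\phi_1\ge\pi$, which is excluded. Hence $\phi_1<\pi$, $\tau>\zeta$, and

$$\operatorname{Re}z_i(\xi)=m_i(1-A(\phi_i)),\qquad\log|z_i(\xi)|=\log m_i+B(\phi_i).$$

Let $h(\tau)=(\tau-\zeta)\log m_1+(1-\tau+\zeta)\log m_2$. This is the Kullback–Leibler divergence between Bernoulli laws with means $\tau-\zeta$ and $\tau$. It is convex, with $h'=\log(m_1/m_2)+m_2-m_1$, and its minimum is $h(t)=I$.

Equate the real parts of the two expressions for $\Psi(\xi)$, and also average them with weights $\tau$ and $1-\tau$. The results are

$$h'(\tau)=m_2A(\phi_2)+B(\phi_2)-m_1A(\phi_1)-B(\phi_1),\tag{10}$$
$$s=h(\tau)-I+(\tau-\zeta)V(\phi_1)+(1-\tau+\zeta)V(\phi_2).\tag{11}$$

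Suppose $\tau\ge t$. Then $3(2\tau-1)\ge3L(w)>2\zeta$ by (3), which rearranges to $(1+2m_1)\phi_1^2>(1+2m_2)\phi_2^2$. The quantity

$$\frac1{2k}\log\frac{1+2km_2}{1+2km_1}=\int_{m_1}^{m_2}\frac{dm}{1+2km}$$

decreases in $k$. Hence $(1+2km_1)\phi_1^{2k}>(1+2km_2)\phi_2^{2k}$ for every $k\ge1$. The series for $A$ and $B$ now make the right side of (10) negative, whereas $h'(\tau)\ge0$. So $\tau<t$.

Keep $\phi_2$ fixed and increase $\tau$ to $t$ in the right side of (11), with $\phi_1=\phi_2\tau/(1-\tau)$. The derivative is at least $h'(\tau)+V(\phi_1)-V(\phi_2)$. This expression increases with $\tau$, and by (10) its initial value is

$$(1-m_1)A(\phi_1)+(m_2-1)A(\phi_2)>0.$$

This proves (9).

Since $V(\phi_2)\le V(\rho\phi_2)/\rho^2$, (9) gives $s\le V(\rho\phi_2)/(\kappa\rho)^2$. Thus $\rho\phi_2\ge V^{-1}(\kappa^2\rho^2s)$ on the whole curve. With $\nu=n/(\kappa\rho)^2$, (8) and (5) yield

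$$e^{nI}M\ge\frac{p_\nu}{\rho p_n}=\kappa e^{\mu(n)-\mu(\nu)}.$$

The bounds on $\mu'$ complete the proof. ∎

For $\zeta\le0.8$ and $0<\kappa\le K$ we now have

$$R_n\ge\kappa\exp\{-(\kappa^2\rho^2-1)_+/(12n)\}-e^{nI}|E|.\tag{12}$$

To apply this we need some one-variable estimates, which are proved at the end of the section. Let $\ell(\zeta)=\log R_1=I(\zeta)+\log(1-\zeta)$.

**LEMMA 3.**

(a) *$\rho$ increases, $\sigma$ decreases, and $\rho\le e^{2w/3}$.*

(b) *$K>0.783$ for all $w$, and $K$ increases for $w\ge1.63$.*

(c) *$K\ge\exp(-w/3+w^2/10)$ for $w\le1$.*

(d) *$\ell>-0.18$ everywhere, and $\ell$ increases for $\zeta\ge0.38$. If $\zeta\ge0.38$ and $w\le2.7$, then $\ell\ge\zeta/2-0.425$.*

Inequality (12) is too weak for small $a$ and is unavailable for large $\zeta$. The next two lemmas cover these ranges.

**LEMMA 4.** *Let $b=a+1/6$. If $n\le3$ and $\zeta\le0.44$, or if $n\ge4$ and $a\le3/2$, then $P_n(\zeta)\ge e^{-2b^2/n}$.*

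**PROOF.** Put $\varepsilon=1/n$, $\delta=(a-1)_+$ and $Y=b^2\varepsilon$. Abel's identity gives

$$1-P_n=\zeta(1+\zeta)^{n-1}(1-\omega),\qquad\omega=\delta\,\frac{n(n+\delta)^{n-2}}{(n+1+\delta)^{n-1}}.$$

The assertion is therefore equivalent to $f\ge0$, where

$$f=\log\frac{2b^2}a-Y+\log\frac{\sinh Y}Y-(n-1)\log(1+\zeta)-\log(1-\omega).$$

*Case $a\le1/2$.* Here $a-b^2\ge-1/36$, so $f\ge\log(2b^2/a)-a-1/36$. This is positive because

$$e^{a+1/36}\le1.029+1.334a<2a+\frac23+\frac1{18a}=\frac{2b^2}a.$$

*Case $1\le a\le3/2$, $n\ge4$.* The factor multiplying $\delta$ in $\omega$ decreases in $\delta$. At $\delta=1/2$ it equals

$$\frac{n(n+3/2)^2}{(n+1/2)^3}\left(\frac{n+1/2}{n+3/2}\right)^{n+1}\ge(1+1.31\varepsilon)e^{-1-0.014\varepsilon}\ge\frac{1+1.25\varepsilon}e.$$

Here we used $2m\operatorname{artanh}(1/(2m))\le1+1/(12m^2-3)$ with $m=n+1$. We also have $\log(1+\zeta)\le\zeta(6+\zeta)/(6+4\zeta)$ and

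$$\log(\sinh Y/Y)\ge Y^2/6-Y^4/180\ge0.16\,\varepsilon^2a^2(a+1/3)^2.$$

These give $f\ge f_0+\varepsilon(f_1-f_2)$, where

$$f_0=\log\frac{2b^2}a-a-\log\Big(1-\frac\delta e\Big),\qquad f_1=\frac5{36}-\frac\delta3-\frac{\delta^2}2+\frac{1.25\,\delta}{e-\delta},$$
$$f_2=\varepsilon a^2\left[\frac{3+2a}{6+4a\varepsilon}-0.16(a+1/3)^2\right].$$

The term $f_2$ increases with $\varepsilon\le1/4$, since $6(3+2a)/7.5^2>0.16(a+1/3)^2$. At $\varepsilon=1/4$ the bracket is concave in $a$, and its tangent at $5/4$ lies below $(7-3a)/9$ on $[1,3/2]$. Hence $f_2\le a^2(7-3a)/36$, and

$$f\ge f_0+\varepsilon\,(1/36-0.013\delta-0.276\delta^2+\delta^3/12).$$

The right side is linear in $\varepsilon$. It is concave in $\delta$, because the cubic is concave and $f_0''\le-23/(49a^2)+(e-\frac12)^{-2}<0$. At $\delta=0$ it is at least $\log(49/18)-1>0$. At $\delta=1/2$ it exceeds $0.0125-0.038/4>0$.

*Case $1/2\le a\le1$, $n\ge2$.* The derivative of $P_n-e^{-2Y}$ in $a$ has the sign opposite to that of

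$$\log\{(1+a)(1+\zeta)^{n-2}e^{2Y}/(4b)\}.$$

This expression is convex in $a$, and at $a=1/2$ it is below $\log(9/16)+1/2<0$. So $P_n-e^{-2Y}$ is smallest at an endpoint, and only the right endpoint needs checking. For $n\ge4$ that was done above. For $n=3$ and $a=1$ we have $11/27>e^{-49/54}$. For $n=2$ and $a=0.88$ we have $P_2=0.3664>0.335>e^{-2Y}$.

*Case $n=3$, $1/3\le\zeta\le0.44$.* Now $P_3=1-\frac53\zeta-\zeta^2+2\zeta^3$, and

$$e^{-2Y}\frac d{d\zeta}(e^{2Y}P_3)=-1+\tfrac{80}9\zeta-\tfrac{44}3\zeta^2-\tfrac{32}3\zeta^3+24\zeta^4.$$

This polynomial is concave on the interval and positive at both ends. The inequality therefore extends from $\zeta=1/3$. ∎

**LEMMA 5.** *If $w\ge2.7$ and $n\ge14$, then $R_n>0.75$.*

**PROOF.** Let $J$ have the generalized Poisson law

$$P(J=j)=a(a+j)^{j-1}z_1^je^{-z_1(a+j)}/j!.$$

Its mean is $az_1/u=n\sigma$ and its variance is $n\sigma/u^2$ (Consul and Jain, 1973). Put $k=n-J$ and $Z=v(J-n\sigma)$. For $k>0$ put $x=Z/k$, so that $1-x=z_2(k-a)/k$. Multiplying (6) by $e^{nI}$ gives

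$$R_n=\mathbb E\big[(p_k/p_n)\{(1-x)e^x\}^k;\ k>a\big].\tag{13}$$

For $k\ge2$ and $x<1$ we have $k(1-x)^{k-1}e^{kx}\le ke(1-1/k)^{k-1}\le k+1$. Integration from $0$ gives $\{(1-x)e^x\}^k\ge1-(k+1)x^2/2$.

By Lemma 3 and the values at $w=2.7$, we have $v>4.42$, $\sigma<0.0201$ and $\sigma\rho^2=c+\sigma<0.414$. If $0.6Z^2<n$, it follows that $k>0.9n$, $x<1$ and $(k+1)/(2k^2)<0.6/n$. Also $p_k\ge p_n$. So the variable averaged in (13) is always at least $1-0.6Z^2/n$. Therefore $R_n\ge1-0.6\sigma\rho^2>0.75$. ∎

**PROOF OF (4) FOR $\zeta\le0.44$.** Where Lemma 4 applies, it gives

$$R_n\ge\exp\{-2\zeta/3-1/(18n)\},\tag{14}$$

which implies (4) because $2\zeta\le w$. Otherwise $n\ge4$, $a\ge3/2$ and $w\le1$.

In that case take $\kappa=\exp(-w/3+w^2/10)$ in (12), and use the first bound of Lemma 1. We have $I\le w\zeta$ and $nw^2\ge2aw\ge3w$. The product $aS(a)e^{-a(2.05-w)}$ is largest at $a=3/2$, where $S<1.486$. Consequently

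$$n(e^{w/3}R_n-1)\ge0.3w-\frac{e^{2w/3+w^2/5}-1}{12}-\frac{0.028\,e^{11w/6}}{(1-w/6)^{3/2}}.$$

The right side is concave and exceeds $-0.046$ at $w=0$ and $w=1$. Since $n(e^{-1/(18n)}-1)<-0.055$, (4) follows. ∎

**PROOF OF THEOREM 2.** Lemma 3(d) settles $n=1$. For $n=2,3$ and $\zeta\le0.44$, (14) gives $\log R_n>-0.3212>\log c_*$. For $n\ge4$ and $\zeta\le0.4$ we have $w<0.87$, and (4) gives $\log R_n>-0.31$.

Let $n=2$. On $[0.44,0.5]$ we have $P_2=1-\zeta-\zeta^2$, and

$$(\log R_2)'=4w-\frac{1+2\zeta}{1-\zeta-\zeta^2}<4.6-5.1<0.$$

On $[0.5,1)$, $R_2=e^{2\ell}$ increases strictly. So $R_2$ has its unique minimum $c_*$ at $\zeta=1/2$.

Next we apply (12), with the second bound of Lemma 1, on six consecutive intervals. The first starts at $\zeta=0.4$, and Table 1 lists their right ends. On each interval we take $S(n\zeta)$ at the left end. We take $\rho$, $(1-\zeta/3)^{-1}$ and $I-2.05\zeta$ at the right end. For the last quantity this is justified by convexity, the tabulated values, and the bound $I-2.05\zeta<-0.47$ at $\zeta=0.4$.

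The resulting lower bound increases with $n$, so it suffices to evaluate it at $n=n_0$. The choices of $\kappa$ are allowed by Lemma 3(b), since $K>0.811$ at $w=2.25$ and $K>0.830$ at $w=2.5$.

TABLE 1. *The two terms of (12).*

| $w$ | $\zeta$ | $I$ | $\rho^2$ | $n_0$ | $\kappa$ | first term $\ge$ | second term $\le$ |
|---|---|---|---|---|---|---|---|
| 1.40 | .57932 | .73316 | 5.857 | 5 | .783 | .749 | .017 |
| 1.63 | .63776 | .90981 | 7.550 | 6 | .783 | .744 | .012 |
| 1.90 | .69366 | 1.10659 | 9.998 | 8 | .783 | .742 | .009 |
| 2.25 | .74913 | 1.33576 | 13.985 | 11 | .783 | .739 | .010 |
| 2.50 | .77942 | 1.47938 | 17.435 | 14 | .81 | .761 | .015 |
| 2.70 | .79928 | 1.58252 | 20.572 | 14 | .83 | .767 | .036 |

In every row $R_n\ge0.729>c_*$ for $n\ge n_0$. Together with Lemma 5, this settles $n\ge14$.

For $3\le n\le13$ we keep the first two terms of (6):

$$\log R_n\ge n\ell+\log(1+X),\qquad X=\frac{n\zeta(1-\zeta-1/n)_+^{n-1}}{(1-\zeta)^n}.$$

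The function $\log X$ is concave on $(0,1-1/n)$, because $(1-\zeta-1/n)^2\le(1-1/n)(1-\zeta)^2$ there. Hence $X>0.26$ for $n=3$ on $[0.44,0.54]$, and $X\ge0.5$ for $n=4$ on $[0.4,0.5]$. On both intervals $\ell>-0.18$ gives $\log R_n>-0.32$.

Let $\zeta_n=0.85-0.64/n$. By Lemma 3(d), $n\ell\ge-0.32$ if $\zeta\ge\zeta_n$ and $w\le2.7$. The same holds for $w\ge2.7$, where $\ell>-0.0234$.

On what remains, the weighted arithmetic–geometric mean inequality gives, for any $0<q<1$,

$$\log R_n\ge\Phi(\zeta):=n(\zeta/2-0.425)+q\log(X/q)-(1-q)\log(1-q).$$

Since $\Phi$ is concave, it is enough to evaluate it at the ends of the intervals in Table 2.

TABLE 2. *Values of $\Phi$, rounded down.*

| $n$ | interval | $q$ | left end | right end |
|---|---|---|---|---|
| 3 | $[.54,\zeta_3]$ | .09 | −.282 | −.318 |
| 4 | $[.50,.55]$ | .30 | −.298 | −.243 |
| 4 | $[.55,\zeta_4]$ | .15 | −.305 | −.309 |
| 5 | $[.579,\zeta_5]$ | .19 | −.315 | −.313 |
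| 6 | $[.637,\zeta_6]$ | .19 | −.290 | −.287 |
| 7 | $[.637,\zeta_7]$ | .24 | −.313 | −.318 |
| 8 | $[.693,\zeta_8]$ | .24 | −.261 | −.298 |
| 9 | $[.693,\zeta_9]$ | .24 | −.296 | −.280 |
| 10 | $[.693,\zeta_{10}]$ | .28 | −.313 | −.306 |
| 11 | $[.749,\zeta_{11}]$ | .28 | −.245 | −.289 |
| 12 | $[.749,\zeta_{12}]$ | .28 | −.254 | −.274 |
| 13 | $[.749,\zeta_{13}]$ | .28 | −.269 | −.259 |

These intervals cover all the remaining cases, and every value exceeds $-0.32>\log c_*$. ∎

**PROOF OF THEOREM 1.** If $\zeta\ge0.44$, then $w>0.966$, so $e^{-w/3}<c_*$ and Theorem 2 implies (4). Thus (4) holds for all $n$ and $\zeta$, and the inequality follows.

Suppose the inequality holds with $\gamma$ in place of $1/6$. Since $I(\zeta)=2\zeta^2+O(\zeta^4)$, for fixed $x>0$ we have

$$nI(x/\sqrt n+\gamma/n)=2x^2+4\gamma x/\sqrt n+O(1/n).$$

Comparison with (2) forces $\gamma\ge1/6$. ∎

It remains to supply the one-variable estimates.

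**PROOF OF LEMMA 3.** (a) The ratio $\rho=(1+L)/(1-L)$ increases. By (3),

$$(\log\rho)'=2-2(1/u-1/v)=2-2L/\zeta<2/3.$$

Also $(\log\sigma)'=L'/(1+L)-1-L<0$.

(b) The derivative of $1/u-1/v$ is $(uv/w)(z_2/v^3-z_1/u^3)$. It is positive because $z_2/z_1=e^{2w}>\rho^3$. So $\log\rho$ is concave in $w$. It follows that $\log(\rho-1)$ is concave, and hence so is $\log c$.

At $w=1.5$ we have $c=0.6274\ldots$ and $0<(\log c)'<0.026$. At $w=1.63$ we have $c<0.626$. Therefore $c$ decreases beyond $1.63$, and everywhere $c\le0.6275\,e^{0.026(0.13)}<0.63$.

(c) For $w\le1$, part (a) gives

$$c\le\frac{2w}{3+4\sinh^2(w/3)}\le\frac{2w}3-0.086w^3.$$

Put $r=2w/3-w^2/5$, so that $r\ge7w/15$. Then

$$e^r-1\ge\frac{2w}3+\frac{w^2}{45}-\frac{2w^3}{15}+\frac{w^4}{50}+\frac{r^3}6\ge\frac{2w}3-0.075w^3\ge c.$$

(d) With $g=z_1(z_2-2)$ we have $2w(1-\zeta)=1+g$ and $d\ell/d\zeta=2wg/(1+g)$. So $\ell$ decreases until $z_2=2$ and increases strictly afterwards. At the minimum, $\zeta\approx0.3725$ and $\ell\approx-0.1792$.

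Beyond that point $\log g$ is concave in $w$, and hence so is $\log(d\ell/d\zeta)$. Thus $\ell$ is there first convex and then concave in $\zeta$. At $w=1.63$ we have $\ell\approx-0.10562$ with slope $0.4994$, while the slope at $w=1.9$ is $0.5356$. So $w=1.63$ lies in the convex part.

The tangent at that point lies above $\zeta/2-0.425$ on $[0,0.8]$, which handles the convex part. At $w=2.7$ we have $\ell\approx-0.0233>\zeta/2-0.425$, which handles the concave part. ∎

## 3. Concluding remarks

(i) For $0<\alpha<1$ let $\zeta_\alpha$ solve $P_n(\zeta_\alpha)=\alpha$, and let $\bar\zeta=I^{-1}(n^{-1}\log(1/\alpha))$. Theorem 1 and (1) give

$$\bar\zeta-\frac1{6n}\le\zeta_\alpha\le\bar\zeta$$

for every $n$ and $\alpha$. For example, $n=100$ and $\alpha=0.05$ give $0.1205\le\zeta_\alpha\le0.1222$.

(ii) Hu's bound $2\sqrt2e^{-nI(\zeta)}$ exceeds the true probability by a factor of at most $2\sqrt2/c_*=3.90\ldots$, and this factor is attained. Reeve's inequality removes the $2\sqrt2$. No further argument can gain more than $1/c_*$ at any $n$ and $\zeta$.

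(iii) The exponent $2\zeta^2$ admits no such converse. By Theorem 2 and (1), $e^{2n\zeta^2}P_n(\zeta)$ lies between $c_*$ and $1$ times $\exp\{-n(I(\zeta)-2\zeta^2)\}$, and $I(\zeta)-2\zeta^2\sim4\zeta^4/9$ as $\zeta\to0$. For $\zeta$ bounded away from $1$, Massart's bound is therefore accurate up to a bounded factor exactly when $\zeta=O(n^{-1/4})$.

(iv) The constant $1/6$ is forced by large samples, and $c_*$ by a sample of size two. We have not determined the best constants for each fixed $\zeta$, or for the two-sided statistic.

## REFERENCES

BIRNBAUM, Z. W. and TINGEY, F. H. (1951). One-sided confidence contours for probability distribution functions. *Ann. Math. Statist.* **22** 592–596.

CONSUL, P. C. and JAIN, G. C. (1973). A generalization of the Poisson distribution. *Technometrics* **15** 791–799.

CORLESS, R. M., GONNET, G. H., HARE, D. E. G., JEFFREY, D. J. and KNUTH, D. E. (1996). On the Lambert $W$ function. *Adv. Comput. Math.* **5** 329–359.

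FEDOTOV, A. A., HARREMOËS, P. and TOPSØE, F. (2003). Refinements of Pinsker's inequality. *IEEE Trans. Inform. Theory* **49** 1491–1498.

HU, I. (1985). A uniform bound for the tail probability of Kolmogorov–Smirnov statistics. *Ann. Statist.* **13** 821–826.

LAUWERIER, H. A. (1963). The asymptotic expansion of the statistical distribution of N. V. Smirnov. *Z. Wahrsch. verw. Gebiete* **2** 61–68.

MAAG, U. R. and DICAIRE, G. (1971). On Kolmogorov–Smirnov type one-sample statistics. *Biometrika* **58** 653–656.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

REEVE, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

SIEGMUND, D. (1982). Large deviations for boundary crossing probabilities. *Ann. Probab.* **10** 581–588.

SMIRNOV, N. V. (1944). Approximate laws of distribution of random variables from empirical data. *Uspehi Mat. Nauk* **10** 179–206.

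WHITTLE, P. (1961). Some exact results for one-sided distribution tests of the Kolmogorov–Smirnov type. *Ann. Math. Statist.* **32** 499–505.
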